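# Budgeted Matching Bandits on a Partially Revealed Axis: Square-Root Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—A stochastic bandit problem is studied in which $U$ users are matched, in each of $T$ rounds, to a subset of $K$ arms subject to a budget. The mean rewards of all users are single-peaked along a common axis that is hidden from the learner. Regret of order $\sqrt T$ is known to be efficiently achievable when the single-peaked structure is given. Without it, the best polynomial-time guarantee is $\tilde O(UKT^{2/3})$. This gap in $T$ is closed by a deterministic polynomial-time policy with regret $\tilde O(U\sqrt{sKT})$, where $s\le\min\{U,K\}$ is the largest number of arms a matching can use. Finding an axis consistent with confidence intervals is NP-hard, and the policy never computes one. It uses a test on three arms at a time to reduce the action space to a candidate family of polynomial size. Extensions to a circular axis and to polylogarithmic gap-dependent regret are also given.

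**Index Terms**—Combinatorial bandits, single-peaked preferences, side information, computational efficiency.

## 1 Introduction

Many online services can make only a few of their options available at a time. A content platform, for instance, pays for a limited selection of items and then directs each user to one of them. The value of an item depends on the rest of the selection, and the tastes of the users must be learned from their responses.

Such problems are instances of the combinatorial semi-bandit. The learner chooses a matching of users to arms, observes the reward of each matched pair, and is compared with the best fixed matching. Upper confidence bound (UCB) policies achieve regret of order $\sqrt T$, provided that an optimization problem is solved in every round [3], [4]. Under a budget, this problem contains maximum coverage and is NP-hard [5].

Keinan, Torkan, and Ben-Porat [1] showed that the difficulty can be overcome when preferences are *single-peaked*: the arms lie on an axis, and the mean reward of each user rises and then falls along it. They gave an efficient policy with regret $\tilde O(U\sqrt{KT})$ when this structure is known. When it is unknown, their policy estimates an approximate axis and has regret $\tilde O(UKT^{2/3})$. This leaves open whether regret of order $\sqrt T$ is achievable in polynomial time with a hidden axis.

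### 1.1 Main Results

We answer this question in the affirmative. For arbitrary costs and an arbitrary single-peaked reward matrix, we give a deterministic polynomial-time policy with regret
$$\tilde O\big(U\sqrt{sKT}\big)\le\tilde O\big(UK\sqrt T\big).$$
No separation between mean rewards is assumed. The order in $T$ is optimal up to logarithmic factors. The dependence on the problem size is within a further factor $\sqrt s$ of the general lower bound, and we do not remove this factor.

The obstacle is that a learner with small regret cannot sample all user-arm pairs equally often. Some confidence intervals remain much wider than others, so the axis is only partially revealed. Completing such information to an axis is NP-hard.

Our approach comes from the work of Xu, Vakili, Zhao, and Swami [2] on bandits whose arms form a partially revealed unit interval graph. There, extracting everything that the partial information implies is NP-complete, but a sound test on three arms already yields a useful offline reduction of the action space. We treat confidence intervals as partial information of this kind. A three-arm test groups the arms into classes whose contributions to the reward are additive. A dynamic program on these classes reduces the exponentially many feasible sets to a polynomial family, on which an index policy operates.

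The family need not contain an optimal set. The main technical point is that it contains a set whose index is nearly as large as the optimal reward, which suffices to control regret.

### 1.2 Related Work

Related studies fall into three groups. The first concerns structured bandits. General combinatorial policies require an exact optimization oracle [4], or compete with only a fraction of the optimal reward when the oracle is approximate [3]. Unimodal bandits [6] assume a known arrangement of the arms. The closest work is [1], from which we take the model. The two-step design, and the use of a local test in place of an intractable completion problem, are adapted from [2].

The second group concerns single-peaked preferences in social choice. Optimal selections on a given axis can be computed by dynamic programming [7]. Deciding whether incomplete preferences admit an axis is NP-complete in general [8].

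The third group concerns seriation, the recovery of a hidden order. It has been studied under an entrywise error bound [9] and under a common noise level [10], whereas the errors here are highly uneven. The graphs in Definition 3 are analogous to the vertex-avoiding paths used in [11] to characterize Robinsonian matrices. We also use the Pareto recursion for knapsack problems from [12].

## 2 Budgeted Matching Bandits on a Hidden Axis

### 2.1 Problem Formulation

There are $U$ users and $K$ arms. Arm $k$ has a known integer cost $1\le c_k\le B$, where $B$ is the budget. A nonempty set $S\subseteq[K]$ is *feasible* if $c(S)=\sum_{k\in S}c_k\le B$. Let
$$s=\min\big\{U,\ \max\{|S|:S\text{ feasible}\}\big\}.$$

The horizon $T\ge2$ is known. In round $t$, the learner chooses a feasible set and assigns each user $u$ to an arm $\pi_t(u)$ in it. Several users may share an arm. The learner then observes the reward of every pair $(u,\pi_t(u))$. Rewards lie in $[0,1]$, are i.i.d. over rounds, and may be dependent within a round. The mean reward of $(u,k)$ is $\mu_{uk}$.

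**Definition 1 (Single-Peaked Matrix and Axis).** A matrix $\mu$ is single-peaked if there is a linear order of the arms, called an axis, such that
$$\mu_{ua}\ge\min\{\mu_{ui},\mu_{uj}\}\tag{1}$$
for every user $u$ whenever $a$ lies between $i$ and $j$.

We assume that $\mu$ is single-peaked. Neither the axis nor the peaks are known. For a nonnegative matrix $M$, write $M_u(X)=\max_{k\in X}M_{uk}$, with $M_u(\emptyset)=0$. The optimal reward and the regret are
$$\mu^*=\max_{S\text{ feasible}}\sum_u\mu_u(S),\qquad R(T)=T\mu^*-\mathbb E\sum_{t=1}^T\sum_u\mu_{u,\pi_t(u)}.$$

### 2.2 Two-Step Learning Structure

**Definition 2 (Valid Side Information).** A pair of nonnegative matrices $(L,H)$ is valid if some single-peaked matrix lies entrywise between $L$ and $H$.

Lower and upper confidence bounds form a valid pair with high probability. A natural plan is to find a consistent axis and optimize along it, but this is NP-hard in general (see also [8]). Indeed, a user with $L_{ui}=L_{uj}=1$, $H_{ua}=0$, and no other restriction says exactly that $a$ is not between $i$ and $j$. Two such users prescribe which of three arms is in the middle, and thus encode the Betweenness problem [13].

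We therefore work directly with $(L,H)$. Each round of the proposed policy, *Learning on a Partially Revealed Axis* (LPRA), has two steps: an offline reduction of the feasible sets to a candidate family, and an online selection from that family.

## 3 Partial Side Information on the Axis

### 3.1 Offline Reduction

Let $(L,H)$ be valid. For the analysis, fix a single-peaked matrix $\mu$ between them and an axis for it. The following test is immediate from (1).

**Proposition 1.** *If $\min\{L_{ui},L_{uj}\}>H_{ua}$ for some user $u$, then $i$ and $j$ lie on the same side of $a$.*

**Definition 3 (Side Graph and Class).** The side graph $\mathcal G_a$ has vertex set $[K]\setminus\{a\}$. It joins $i$ and $j$ if they pass the test in Proposition 1. For $Q\subseteq[K]$, two arms outside $Q$ belong to the same $Q$-class if they are in the same connected component of $\mathcal G_a$ for every $a\in Q$. The only $\emptyset$-class is $[K]$.

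The certified gain of a set $X$ over $Q$ is
$$g_Q(X)=\sum_u\big(L_u(X)-H_u(Q)\big)_+.$$

**Proposition 2.** *(i) No arm of $Q$ lies between two arms of a $Q$-class. (ii) For every $X$, we have $g_Q(X)=\sum_W g_Q(X\cap W)$, where $W$ ranges over the $Q$-classes.*

*Proof.* See Appendix A. ∎

Once $Q$ is fixed, the classes thus interact only through the budget. Say that $V$ *dominates* $V'$ if $c(V)\le c(V')$ and $g_Q(V)\ge g_Q(V')$. A *Pareto front* of a family of sets is a minimal subfamily such that every set in the family is dominated by one of its members.

> **LPRA (Step 1): Offline Reduction**
>
> **Input:** Matrices $0\le L\le H$.
>
> **Initialization:** $\mathcal F_0=\{\emptyset\}$ and $D=\lceil\log_2(s+1)\rceil$. The families $\mathcal F_1,\dots,\mathcal F_D$ are empty.
>
> **For** $j=0,\dots,D-1$, for all $A\subseteq Q\subseteq[K]$ with $|A|\le2$ and $|Q\setminus A|\le1$, and for every $A$-class $Y$:
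>
> 1. Let $W_1,\dots,W_r$ be the $Q$-classes contained in $Y$. Call a set $\bigcup_{i=1}^r(Z_i\cap W_i)$ with $Z_1,\dots,Z_r\in\mathcal F_j$ a *splice*.
> 2. Compute a Pareto front of the splices of cost at most $B$.
> 3. For every $V$ in this front, add $V\cup(Q\cap Y)$ to $\mathcal F_{j+1}$.
>
> **Output:** $\mathcal F_D$.

Under partial information, classes formed at different levels need not be nested. The algorithm handles this by intersecting stored solutions with the current classes. Each subproblem is then specified by at most three arms and one class.

**Theorem 1.** *(i) If the entries of $L$ and $H$ are multiples of $1/q$ in $[0,1]$, then Step 1 runs in time polynomial in $U$, $K$, $\min\{B,q\}$, $\log B$, and $\log q$.*

*(ii) Suppose that $(L,H)$ is valid. For every $X_0$ with $|X_0|\le s$ and $c(X_0)\le B$, there are sets $X_1,\dots,X_D$ and $P_0,\dots,P_{D-1}$ with $X_D\in\mathcal F_D$ such that, for $0\le j<D$,*
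$$c(X_{j+1})\le c(X_j),\qquad P_j\subseteq X_{j+1},\qquad |P_j|\le2^{-j}s,$$
*and*
$$\sum_uL_u(X_j)\le\sum_u\max\big\{L_u(X_{j+1}),\,H_u(P_j)\big\}.\tag{2}$$

*Proof.* See Appendix B. ∎

**Remark 1.** If $L=H=\mu$, then (2) shows that $\mathcal F_D$ contains an optimal set. In general, a replacement loses value only through pairs that are both uncertain and possibly best within the new set. These pairs are worth exploring.

### 3.2 Online Selection

Define
$$\Lambda=\lceil\ln(2UKT^2)\rceil,\qquad \ell=\lceil\log_2\log_2(2T)\rceil,\qquad\gamma=\Big\lceil\Lambda^{-1}\sqrt{\ell sT/K}\Big\rceil.$$
For a pair $(u,k)$ observed $n\ge1$ times, take the interval of radius $\sqrt{\Lambda/(2n)}$ around its sample mean. Round the endpoints outward to multiples of $1/T$ and intersect with $[0,1]$ to obtain $[L_{uk},H_{uk}]$. For an unobserved pair, use $[0,1]$. The width and the bonus of the pair are
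$$w_{uk}=H_{uk}-L_{uk},\qquad b_{uk}=w_{uk}+\gamma w_{uk}^2.$$
The index of the pair is $L_{uk}+2b_{uk}$, and the index of a set is
$$J(S)=\sum_u\max_{k\in S}\,(L_{uk}+2b_{uk}).$$

Adding bonuses to all arms may destroy single-peakedness. Adding them to one arm that is forced into the selection only gives each user a reward floor, which preserves it. Candidates are therefore generated with bonuses on one arm at a time.

> **LPRA (Step 2): Online Selection**
>
> **For** $t=1,\dots,T$:
>
> 1. Compute $L,H,b$ from past observations. Initialize $\mathcal C_t$ with all singletons.
> 2. For every arm $k$ and every $m\in\{1,1+\frac1\ell,\dots,2-\frac1\ell\}$, let $h_u=L_{uk}+mb_{uk}$. Run Step 1 on
> $$L'_{ui}=(L_{ui}-h_u)_+,\qquad H'_{ui}=(H_{ui}-h_u)_+.$$
> For every output set $X$, add $X\cup\{k\}$ to $\mathcal C_t$ if it is feasible.
> 3. Select a set in $\mathcal C_t$ with the largest index $J$. Assign each user to an arm in it with the largest pair index.

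The next theorem shows that the candidate family is sufficient for optimism.

**Theorem 2.** *Let $\eta=24\ell Us/\gamma$. In every round in which $L\le\mu\le H$,*
$$\max_{S\in\mathcal C_t}J(S)\ge\mu^*-10\eta.$$

*Proof.* See Appendix C. ∎

### 3.3 Order Optimality

**Theorem 3.** *For every single-peaked $\mu$, the regret of LPRA satisfies*
$$R(T)\le370\,U\Lambda\sqrt{\ell sKT}.$$
*Each round takes time polynomial in $U$, $K$, $\min\{B,T\}$, $\log B$, and $\log T$.*

*Proof.* See Appendix D. ∎

**Remark 2.** With unit costs and $B=K$, the problem consists of $U$ separate $K$-armed bandits. For $T\ge K\ge2$, every policy has expected regret $\Omega(\sqrt{KT})$ on a Bernoulli bandit in which one uniformly random arm is better than the others by a suitable margin [14, proof of Theorem 5.1]. Such means are single-peaked on every axis. Drawing the instances independently across users gives the lower bound $\Omega(U\sqrt{KT})$. Hence, up to logarithmic factors, LPRA is order optimal in $T$, and also in $U$ for fixed $K$.

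**Remark 3.** The total running time is polynomial in $U$, $K$, $T$, and $\log B$. The costs may therefore be given in binary.

## 4 Extensions

### 4.1 Extension to a Circular Axis

A matrix is single-peaked on a circle [15] if there is a cyclic order of the arms in which every set $\{i:\mu_{ui}>\lambda\}$ is an arc. This allows for periodic attributes such as time of day.

**Corollary 1.** *Theorems 2 and 3 hold for the same policy if $\mu$ is single-peaked on an unknown circle.*

*Proof.* Their proofs use single-peakedness only for the matrices $\mu'_{ui}=(\mu_{ui}-h_u)_+$, where $h_u=L_{uk}+mb_{uk}\ge\mu_{uk}$. For $\lambda\ge0$, the set $\{i:\mu'_{ui}>\lambda\}$ is an arc that omits $k$. It is therefore an interval in the linear order obtained by cutting the circle at $k$. Hence $\mu'$ is single-peaked. ∎

### 4.2 Extension to Gap-Dependent Regret

Let $\Delta$ be the smallest positive difference between $\mu^*$ and the mean reward of a feasible matching. A linear bonus gives polylogarithmic regret without knowledge of $\Delta$.

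**Theorem 4.** *Run LPRA with $\ell$ equal to the least positive integer satisfying $2^\ell\ge17\ell sUT$, and with $b_{uk}=8\ell s\,w_{uk}$. The running time bound of Theorem 3 still holds, and*
$$R(T)=O\big(s^2U^2K\Lambda^4/\Delta\big).$$

*Proof.* See Appendix E. ∎

## 5 Conclusion

We showed that budgeted matching bandits with single-peaked preferences admit regret of order $\sqrt T$, up to logarithmic factors, in polynomial time when the axis is hidden. The policy never resolves the axis. It builds a small candidate family from three-arm tests, and the value lost in building the family is bounded by uncertainty that the learner can afford to explore.

It remains open whether the factor $\sqrt s$ can be removed in polynomial time. This factor arises because candidates are generated with bonuses on a single arm.

## References

[1] G. Keinan, R. Torkan, and O. Ben-Porat, "Bandits with single-peaked preferences and limited resources," arXiv preprint, 2025.

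[2] X. Xu, S. Vakili, Q. Zhao, and A. Swami, "Multi-armed bandits on partially revealed unit interval graphs," arXiv:1802.04339, 2018.

[3] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," in *Proc. ICML*, 2013.

[4] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," in *Proc. AISTATS*, 2015.

[5] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Information Processing Letters*, 1999.

[6] R. Combes and A. Proutiere, "Unimodal bandits: Regret lower bounds and optimal algorithms," in *Proc. ICML*, 2014.

[7] N. Betzler, A. Slinko, and J. Uhlmann, "On the computation of fully proportional representation," *J. Artificial Intelligence Research*, 2013.

[8] Z. Fitzsimmons and M. Lackner, "Incomplete preferences in single-peaked electorates," *J. Artificial Intelligence Research*, 2020.

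[9] V. Chepoi and M. Seston, "An approximation algorithm for $l_\infty$-fitting Robinson structures to distances," arXiv:0902.1261, 2009.

[10] N. Flammarion, C. Mao, and P. Rigollet, "Optimal rates of statistical seriation," arXiv:1607.02435, 2016.

[11] M. Laurent, M. Seminaroti, and S. Tanigawa, "A structural characterization for certifying Robinsonian matrices," arXiv:1701.00806, 2017.

[12] G. L. Nemhauser and Z. Ullmann, "Discrete dynamic programming and capital allocation," *Management Science*, 1969.

[13] J. Opatrny, "Total ordering problem," *SIAM J. Computing*, 1979.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, 2002.

[15] D. Peters and M. Lackner, "Preferences single-peaked on a circle," *J. Artificial Intelligence Research*, 2020.

## Appendix A: Proof of Proposition 2

By Proposition 1, both ends of an edge of $\mathcal G_a$ lie on the same side of $a$. The same then holds for each connected component, which proves (i).

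For (ii), fix a user $u$ and consider the arms $k$ with $L_{uk}>H_u(Q)$. None belongs to $Q$, because $L\le H$. Any two are adjacent in $\mathcal G_a$ for every $a\in Q$. They therefore lie in a single $Q$-class $W$. The contribution of $u$ to $g_Q(X)$ equals its contribution to $g_Q(X\cap W)$, and its contribution to every other term is zero. Summing over users proves (ii). This argument needs only $L\le H$. ∎

## Appendix B: Proof of Theorem 1

**Running time.** The members of a Pareto front have distinct costs and distinct gains. Gains are multiples of $1/q$ in $[0,U]$, so a front has at most $N=1+\min\{B,Uq\}$ members. There are at most $(K+1)^3$ pairs $(A,Q)$, and at most $K$ classes for each. Hence $|\mathcal F_j|\le(K+1)^4N$ for every $j$.

To compute a front, start with $\{\emptyset\}$ and process $W_1,\dots,W_r$ in turn. At stage $i$, form the union of each current set with each $Z\cap W_i$, $Z\in\mathcal F_j$. Discard sets of cost above $B$ and retain a Pareto front. Cost and gain are additive over the $W_i$ by Proposition 2(ii), so domination is preserved at later stages. Each stage examines at most $N|\mathcal F_j|$ sets. This proves (i).

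**Construction of the sets.** Fix a single-peaked $\mu$ with $L\le\mu\le H$ and an axis for it. Let $P_0=X_0$. Let $P_{j+1}$ consist of the elements of $P_j$ whose rank within $P_j$, in axis order, is even. Then $|P_j|\le2^{-j}s$ and $P_D=\emptyset$.

A *gap* of a set $P$ is a maximal nonempty interval of the axis disjoint from $P$. Its boundary $\partial\Gamma$ consists of the at most two members of $P$ adjacent to it. By Proposition 2(i), a $\partial\Gamma$-class that meets $\Gamma$ is contained in $\Gamma$. Thus these classes partition $\Gamma$.

We construct $X_j$ inductively with the following property:

> $(\ast)$ $P_j\subseteq X_j$, and $X_j\cap Y\in\mathcal F_j$ for every gap $\Gamma$ of $P_j$ and every $\partial\Gamma$-class $Y\subseteq\Gamma$.

For $j=0$, all these intersections are empty, so $(\ast)$ holds. For $j=D$, the only gap and the only class are $[K]$, so $(\ast)$ gives $X_D\in\mathcal F_D$.

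Suppose that $(\ast)$ holds for $j$ and that $c(X_j)\le B$. Each gap $\Gamma$ of $P_{j+1}$ contains at most one member of $P_j$. Put
$$A=\partial\Gamma,\qquad Q=Q_\Gamma=A\cup(P_j\cap\Gamma).$$
The algorithm considers this pair. Fix an $A$-class $Y\subseteq\Gamma$.

We claim that $(X_j\cap Y)\setminus Q$ is a splice. Let $W\subseteq Y$ be a $Q$-class. By Proposition 2(i), $W$ lies in a single gap $\Gamma'$ of $P_j$, and $\partial\Gamma'\subseteq Q$. Hence $W$ is contained in a $\partial\Gamma'$-class $Y'$. This class meets $\Gamma'$ and so lies inside it. By $(\ast)$, we have $X_j\cap Y'\in\mathcal F_j$. Moreover,
$$X_j\cap W=(X_j\cap Y')\cap W.$$
Taking the union over $W$ proves the claim.

The computed front therefore contains a set $V_Y\subseteq Y\setminus Q$ that dominates $(X_j\cap Y)\setminus Q$. Define
$$X_{j+1}=P_j\cup\bigcup_{\Gamma}\bigcup_{Y\subseteq\Gamma}V_Y.$$
Then $X_{j+1}\cap Y=V_Y\cup(Q\cap Y)\in\mathcal F_{j+1}$, so $(\ast)$ holds for $j+1$. The replaced sets partition $X_j\setminus P_j$, so $c(X_{j+1})\le c(X_j)$. By Proposition 2(ii),
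$$g_{Q_\Gamma}(X_{j+1}\cap\Gamma)\ge g_{Q_\Gamma}(X_j\cap\Gamma)\quad\text{for every gap }\Gamma\text{ of }P_{j+1}.\tag{3}$$

**Comparison of values.** Call a gap $\Gamma$ of $P_{j+1}$ *active* for $u$ if it contains an arm $k$ with $\mu_{uk}>\mu_u(\partial\Gamma)$. In that case,
$$\mu_{ui}\le\mu_u(\partial\Gamma)\quad\text{for every }i\notin\Gamma.\tag{4}$$
This is clear for $i\in\partial\Gamma$. Otherwise, some $a\in\partial\Gamma$ lies between $i$ and $k$. Since $\mu_{uk}>\mu_{ua}$, inequality (1) gives $\mu_{ui}\le\mu_{ua}$.

By (4), an active gap contains all the best arms of $u$, so each user has at most one. Let $\tau_u=H_u(Q_\Gamma)$ if $\Gamma$ is active for $u$, and let $\tau_u=H_u(P_j)$ if no gap is active. In both cases, $\tau_u\le H_u(P_j)$. For every set $X$,
$$\max\{\tau_u,L_u(X)\}=\tau_u+\sum_\Gamma\big(L_u(X\cap\Gamma)-H_u(Q_\Gamma)\big)_+.\tag{5}$$
Indeed, inactive gaps contribute zero to the sum. If there is an active gap, then by (4) all arms outside it satisfy $L_{ui}\le\tau_u$. If there is none, all arms satisfy $L_{ui}\le\mu_u(P_{j+1})\le\tau_u$.

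Summing (5) over users and applying (3), we obtain
$$\sum_uL_u(X_j)\le\sum_u\max\{\tau_u,L_u(X_j)\}\le\sum_u\max\{\tau_u,L_u(X_{j+1})\}.$$
Since $\tau_u\le H_u(P_j)$, this proves (2). ∎

## Appendix C: Proof of Theorem 2

For a feasible $S$, an arm $k\in S$, a subset $P\subseteq S$, and $m\ge0$, define
$$L(S)=\sum_uL_u(S),\qquad E(P,S)=\sum_u\big(H_u(P)-L_u(S)\big)_+,$$
$$I_m(k,S)=\sum_u\max\{L_{uk}+mb_{uk},\,L_u(S)\}.$$
Let $I_m^*$ be the maximum of $I_m(k,S)$ over all such pairs $(k,S)$. The function $m\mapsto I_m(k,S)$ is convex and nondecreasing. It equals $L(S)$ at $m=0$ and is at most $J(S)$ for $m\le2$.

**(a) Applying Theorem 1.** Fix a multiplier $m$ used in Step 2 and put $m'=m+1/\ell$. Let $(k,S_0)$ attain $I_m^*$. By keeping only $k$ and one arm attaining $L_u(S_0)$ for each user, we may assume that $X_0=S_0\setminus\{k\}$ has at most $s$ elements.

The pair $(L',H')$ constructed for $(k,m)$ is valid, because the single-peaked matrix $(\mu_{ui}-h_u)_+$ lies between them. Let $X_j$ and $P_j$ be given by Theorem 1, and put $S_j=X_j\cup\{k\}$. Each $S_j$ is feasible, since $c(X_j)\le c(X_0)\le B-c_k$. In particular, $S_D\in\mathcal C_t$.

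Define $\delta_j=I_{m'}^*-I_m(k,S_j)\ge0$. Then
$$\delta_0=I_{m'}^*-I_m^*,\qquad J(S_D)\ge I_{m'}^*-\delta_D.\tag{6}$$
Adding $\sum_uh_u$ to both sides of (2) for $(L',H')$ gives
$$I_m(k,S_j)\le\sum_u\max\{h_u,L_u(X_{j+1}),H_u(P_j)\}\le I_m(k,S_{j+1})+E(P_j,S_{j+1}).$$
The last step uses $\max\{h_u,L_u(X_{j+1})\}\ge L_u(S_{j+1})$. Hence
$$\delta_{j+1}\le\delta_j+E(P_j,S_{j+1}).\tag{7}$$
By convexity,
$$\frac{I_m(k,S_j)-L(S_j)}{m}\le\ell\big(I_{m'}(k,S_j)-I_m(k,S_j)\big)\le\ell\delta_j.$$
Since $1+m\ell=m'\ell\le2\ell$, it follows that
$$I_{m'}^*-L(S_j)\le2\ell\delta_j.\tag{8}$$
Relations (6)–(8) hold for any nonnegative bonus and any positive integer $\ell$.

**(b) Bounding the uncertainty.** We show that, for $\lambda\ge1$, feasible $S$, and $P\subseteq S$,
$$E(P,S)\le\sqrt{U|P|\big(I_\lambda^*-L(S)\big)/\gamma}.\tag{9}$$
Let $e_u=(H_u(P)-L_u(S))_+$. If $e_u>0$, choose $a\in P$ attaining $H_u(P)$. Since $a\in S$, we have $e_u\le w_{ua}$. Therefore
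$$L_{ua}+\lambda b_{ua}-L_u(S)\ge e_u+\gamma w_{ua}^2\ge\gamma e_u^2.$$
The left side is the contribution of $u$ to $I_\lambda(a,S)-L(S)$, and all such contributions are nonnegative. Thus
$$\gamma\sum_ue_u^2\le\sum_{a\in P}\big(I_\lambda(a,S)-L(S)\big)\le|P|\big(I_\lambda^*-L(S)\big).$$
The Cauchy–Schwarz inequality gives (9).

Let $S^*$ be an optimal set with $|S^*|\le s$, and let $x=I_1^*-L(S^*)\ge0$. Applying (9) with $P=S=S^*$ yields
$$\mu^*\le L(S^*)+E(S^*,S^*)\le I_1^*-x+\sqrt{Usx/\gamma}\le I_1^*+\frac{Us}{4\gamma}\le I_1^*+\eta.\tag{10}$$

**(c) Summing the losses.** Combining (7), (8), and (9) with $\lambda=m'$ gives
$$\delta_{j+1}\le\delta_j+\alpha_j\sqrt{\delta_{j+1}},\qquad\alpha_j=2^{-j/2}\sqrt{2\ell Us/\gamma}.$$
This implies $\sqrt{\delta_{j+1}}\le\sqrt{\delta_j}+\alpha_j$. Since $2(1-2^{-1/2})^{-2}<24$, we have $\sum_j\alpha_j\le\sqrt\eta$. Thus $\delta_D\le(\sqrt{\delta_0}+\sqrt\eta)^2$, and (6) gives
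$$\max_{S\in\mathcal C_t}J(S)\ge I_m^*-2\sqrt{\eta\,(I_{m'}^*-I_m^*)}-\eta.\tag{11}$$

**(d) Choosing the multiplier.** Let $\varphi(m)=9+(I_m^*-\mu^*)/\eta$. By (10), $\varphi(m)\ge8$ for $m\ge1$.

Every bonus is at most $2\gamma$, so $I_2^*\le\mu^*+4U\gamma$. Also $\gamma\le2\sqrt T$, because $s\le K$ and $\ell\le\Lambda$. Consequently,
$$\varphi(2)\le9+\gamma^2/6\le8T.$$

Some multiplier $m$ in Step 2 satisfies $\varphi(m')\le\varphi(m)^2/4$. Otherwise, $\varphi(m')/4>(\varphi(m)/4)^2$ at each of the $\ell$ steps, which gives the contradiction
$$\varphi(2)/4>2^{2^\ell}\ge2T.$$
For this multiplier,
$$2\sqrt{\eta\,(I_{m'}^*-I_m^*)}\le2\eta\sqrt{\varphi(m')}\le\eta\varphi(m)=I_m^*-\mu^*+9\eta.$$
Substituting into (11) proves the theorem. ∎

## Appendix D: Proof of Theorem 3

The successive observations of a fixed pair are i.i.d., since each matching depends only on earlier rounds. By Hoeffding's inequality and a union bound over pairs and sample sizes, $L\le\mu\le H$ holds in all rounds except with probability $2UKTe^{-\Lambda}\le1/T$. The exceptional event contributes at most $U$ to the regret.

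After $1\le n\le T$ observations, the width of a pair is at most
$$\sqrt{2\Lambda/n}+2/T\le\sqrt{8\Lambda/n}.$$
Its square is therefore at most $16\Lambda/(n+1)$, and this bound also holds for $n=0$. Let $w_u(t)$ be the width of $(u,\pi_t(u))$ at the start of round $t$. Summing over the plays of each pair gives
$$\sum_{t=1}^T\sum_uw_u(t)^2\le16UK\Lambda(1+\ln T)\le16UK\Lambda^2.\tag{12}$$

Let $d_t=\mu^*-\sum_u\mu_{u,\pi_t(u)}$. When the intervals contain the means, the mean reward of the matching is at least the index of the selected set minus $2\sum_ub_{u,\pi_t(u)}$. Theorem 2 and the inequality $w\le\gamma w^2+1/(4\gamma)$ then give
$$d_t\le10\eta+2\sum_ub_{u,\pi_t(u)}\le\frac{241\ell Us}{\gamma}+4\gamma\sum_uw_u(t)^2.$$
By (12),
$$R(T)\le U+\frac{241\ell UsT}{\gamma}+64\gamma UK\Lambda^2.$$

Put $\gamma_0=\Lambda^{-1}\sqrt{\ell sT/K}$. If $\gamma_0\ge1$, then $\gamma_0\le\gamma\le2\gamma_0$, and the right side is at most $(1+241+128)\,U\Lambda\sqrt{\ell sKT}$. If $\gamma_0<1$, then $T<K\Lambda^2$, and $R(T)\le UT\le U\Lambda\sqrt{KT}$.

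Finally, each round calls Step 1 exactly $K\ell$ times. Its inputs are multiples of $1/(\ell T^2)$ in $[0,1]$. The running time follows from Theorem 1(i). ∎

## Appendix E: Proof of Theorem 4

Write $M=8\ell s$ and use the notation of Appendix C. Consider a round in which $L\le\mu\le H$. With the linear bonus, the estimate in part (b) becomes
$$L_{ua}+\lambda b_{ua}-L_u(S)\ge e_u+(M-1)w_{ua}\ge Me_u.$$
Hence (9) is replaced by
$$E(P,S)\le\frac{|P|}{M}\big(I_\lambda^*-L(S)\big).\tag{13}$$
Taking $P=S=S^*$ and using $s\le M$ shows that $I_1^*\ge\mu^*$.

By (7), (8), and (13), we have $(1-2\ell|P_j|/M)\,\delta_{j+1}\le\delta_j$. Since $\sum_j2\ell|P_j|/M\le1/2$, the product of the factors on the left is at least $1/2$. Thus $\delta_D\le2\delta_0$, and (6) yields
$$\max_{S\in\mathcal C_t}J(S)\ge2I_m^*-I_{m'}^*.\tag{14}$$

On $[1,2]$, the function $\psi(m)=I_m^*-\mu^*+1/T$ lies between $1/T$ and $2UM+1/T\le17\ell sU$. By the choice of $\ell$, some multiplier satisfies $\psi(m')\le2\psi(m)$. For it, the right side of (14) is at least $\mu^*-1/T$. Consequently,
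$$d_t\le\frac1T+2M\sum_uw_u(t).$$

Rounds with $d_t\le2/T$ contribute at most $2$ in total. In every other round, $\Delta\le d_t\le4M\sum_uw_u(t)$, so
$$d_t\le\frac{d_t^2}{\Delta}\le\frac{16M^2U}{\Delta}\sum_uw_u(t)^2.$$
Applying (12) and adding the contribution of the exceptional event gives
$$R(T)\le U+2+\frac{256M^2U^2K\Lambda^2}{\Delta}.$$
Since $\ell=O(\Lambda)$ and $\Delta\le U$, this is the stated bound. The running time follows as in Appendix D. ∎
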